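\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\proj}{Proj}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{rs}{Theorem (Robbins and Siegmund \cite{rs})}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmax}{\phi_{\max}}
\newcommand{\mmin}{\mu_{\min}}

\title{Multi $Q$-learning with linear function approximation:\\ a sharp depth threshold and the cost of lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much lookahead makes $Q$-learning with linear function approximation converge. Carvalho, Santos and Melo gave a sufficient depth $n$ for their multi $Q$-learning algorithm, for finitely many states and independent data. We prove convergence whenever $\gamma^n\kappa<1$, where $\gamma$ is the discount and $\kappa$ is an explicit constant of the function space and the data distribution. The state space may be infinite, and the data may be Markovian or may adapt to the learner. The threshold is sharp. We then give a target, valid in stochastic environments, that uses at most one simulator call per update on average. With it and a slowly growing depth, the algorithm converges to the exact projection of the optimal value function, whatever the value of $\kappa$. Finally, we bound the sample complexity by a power of the accuracy whose exponent is optimal up to a universal factor. The factor tends to one as the number of actions grows.
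\end{abstract}

\section{Introduction}
$Q$-learning estimates the optimal value function of a Markov decision problem. When the estimate is restricted to a linear space, the iterates can diverge \cite{baird,tvr}. Carvalho, Santos and Melo \cite{csm} proposed to replace the Bellman operator in the target by its $n$-th power. Their main theorem states that the resulting algorithm, multi $Q$-learning, converges for large $n$. The depth they give corresponds to
\begin{equation}\label{eq:old}
\gamma^n\,\frac{\pmax^2}{\lambda\,\mmin}<1,
\end{equation}
where $\pmax$ bounds the features, $\lambda$ is the least eigenvalue of their covariance matrix and $\mmin$ is the least probability of a state-action pair.

Three difficulties remain. First, \eqref{eq:old} is vacuous for infinite state spaces, as are the sharper conditions known for policy evaluation \cite{ckm,limlee}. Second, the data must be i.i.d., although \cite{csm} conjectures that a converging data distribution is enough. Third, the target has cost exponential in $n$ and, as Section~\ref{sec:ex} shows, it can lead to the wrong limit in a stochastic environment.

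We address all three. Our contributions are:
\begin{itemize}
\item A convergence theorem under the condition $\gamma^n\kappa<1$, for general state spaces and dependent data. It includes the conjecture of \cite{csm} (Theorem~\ref{thm:main}).
\item A matching divergence theorem for $\gamma^n\kappa>1$ (Theorem~\ref{thm:sharp}).
\item A target of unit expected cost with which multi $Q$-learning converges, in stochastic environments, to the best linear approximation of the optimal value (Corollary~\ref{cor:exact}).
\item Upper and lower bounds on the sample complexity, with exponents that agree up to a universal factor (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\end{itemize}
All proofs are in the appendix. Statements about \cite{csm} refer to its 2023 arXiv version.

\section{Background}\label{sec:back}
We consider a Markov decision problem (MDP) with a standard Borel state space $\mathcal X$, a set $\mathcal A$ of $K<\infty$ actions, random rewards in $[-1,1]$ and discount $\gamma\in(0,1)$. We write $z=(x,a)$ and $\mathcal Z=\mathcal X\times\mathcal A$. All functions are measurable. A \emph{simulator call} at $z$ returns a fresh sample $(r,x')$ of the reward and the next state. The Bellman operator acts on bounded functions by
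\[
(\bH q)(z)=\E\Big[r+\gamma\max_{a'}q(x',a')\Bigm| z\Big],
\]
and its fixed point is the optimal value $q^*$.

\subsection{Linear function approximation}
Let $\phi:\mathcal Z\to\mathbb R^k$ satisfy $\norm{\phi(z)}_2\le\pmax$. Let $q_\omega=\phi^T\omega$ and $\mathcal H=\{q_\omega:\omega\in\mathbb R^k\}$. For a distribution $\mu$ on $\mathcal Z$ we set $\norm{f}^2=\E_\mu[f^2]$. The norm $\norm{f}_\infty$ is the supremum over all of $\mathcal Z$, and $f^+,f^-\ge0$ are the positive and negative parts of $f$.

\begin{assumption}\label{a:cov}
The matrix $\Sigma=\E_\mu[\phi\phi^T]$ has least eigenvalue $\lambda>0$.
\end{assumption}

We do not require $\mu$ to have full support. Let $\proj$ be the orthogonal projection onto $\mathcal H$ in $L^2(\mu)$. The parameter we would like to learn is $\omega^*$, defined by $q_{\omega^*}=\proj q^*$.

\section{Multi-Bellman operator}\label{sec:op}
The multi-Bellman operator of \cite{csm} is the $n$-fold composition $\bH^n$. We also allow $n=\infty$, with $\bH^\infty q=q^*$ and $\gamma^\infty=0$. Since $\bH$ is monotone and $\bH(q+c)=\bH q+\gamma c$ for constants $c$,
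\begin{equation}\label{eq:onesided}
-\gamma^n\norm{(q-q')^-}_\infty\le\bH^nq-\bH^nq'\le\gamma^n\norm{(q-q')^+}_\infty .
\end{equation}
Moreover, $\norm{\bH^nq}_\infty\le\max\{\norm q_\infty,1/(1-\gamma)\}$.

Inequality \eqref{eq:onesided} suggests the constant
\begin{equation}\label{eq:kappa}
\kappa=\sup_{f\in\mathcal H\setminus\{0\}}\frac{\norm{f^+}_\infty\,\E_\mu[f^+]+\norm{f^-}_\infty\,\E_\mu[f^-]}{\E_\mu[f^2]} .
\end{equation}
It depends on $\mathcal H$ and $\mu$, but not on the basis $\phi$ or on the dynamics.

\begin{lemma}\label{lem:kappa}
We have $1\le\kappa\le\sup_z\big(\phi(z)^T\Sigma^{-1}\phi(z)\big)^{1/2}\le\pmax/\sqrt\lambda$. If $\mathcal Z$ is finite and $\mmin=\min_z\mu(z)>0$, then also
\[
\kappa\le\tfrac12\big(1+\mmin^{-1/2}\big).
\]
For each $\mmin\in(0,1/2]$, equality holds in an example with two states.
\end{lemma}

In particular $\pmax^2/(\lambda\mmin)\ge\kappa^4$. The depth threshold in \eqref{eq:old} is therefore always at least four times $\log\kappa/\log(1/\gamma)$. The latter depth is already enough for a solution to exist. To state this, define the mean update
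\[
g(\omega)=\E_\mu\big[\phi\,(\bH^nq_\omega-q_\omega)\big],
\]
whose zeros are the solutions of $q_\omega=\proj(\bH^nq_\omega)$.

\begin{proposition}\label{prop:mono}
Let $\gamma^n\kappa<1$ and $\rho=(1-\gamma^n\kappa)\lambda$. For all $\omega,\theta\in\mathbb R^k$,
\begin{equation}\label{eq:mono}
\langle\omega-\theta,\,g(\omega)-g(\theta)\rangle\le-(1-\gamma^n\kappa)\norm{q_\omega-q_\theta}^2\le-\rho\norm{\omega-\theta}_2^2 .
\end{equation}
The map $g$ has a unique zero $\tilde\omega^n$.
\end{proposition}

The same constant controls the quality of the solution.

\begin{proposition}\label{prop:qual}
If $\gamma^n\kappa<1$, then
\[
\norm{q_{\tilde\omega^n}-q_{\omega^*}}\le\frac{\gamma^n}{1-\gamma^n\kappa}\,\norm{q^*-q_{\omega^*}}_\infty .
\]
In particular, $\tilde\omega^\infty=\omega^*$.
\end{proposition}

\section{Multi $Q$-learning}\label{sec:mql}
From a fixed $\omega_0$, multi $Q$-learning draws a pair $z_t$, computes a target $\tau_{t+1}$ and sets
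\begin{equation}\label{eq:update}
\omega_{t+1}=\omega_t+\alpha_t\,\phi(z_t)\big(\tau_{t+1}-q_{\omega_t}(z_t)\big).
\end{equation}

\subsection{Convergence}
Let $\mathcal F_t$ be the history just before $z_t$ is drawn, which determines $\omega_t$. Let $\mu_{t,m}$ be the conditional law of $z_{t+m}$ given $\mathcal F_t$.

\begin{assumption}\label{a:data}
There is a distribution $\mu$, possibly random, such that with probability 1
\[
\inf_{m\ge0}\ \limsup_{t\to\infty}\ \norm{\mu_{t,m}-\mu}_{\mathrm{TV}}=0 .
\]
\end{assumption}

With $m=0$, this covers i.i.d.\ data and any sampling distribution that reacts to the learner and converges in total variation. The latter is the situation conjectured in \cite[Section~4]{csm}. No rate is required, and the limit may depend on the run. In that case $\kappa$, $\tilde\omega^n$ and $\omega^*$ are those of the realized $\mu$, and Assumption~\ref{a:cov} is understood almost surely. With large $m$, the assumption covers a single trajectory of a uniformly ergodic Markov chain.

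\begin{assumption}\label{a:target}
There are deterministic sequences $b_t\to0$ and $v_t\ge1$ such that
\begin{align*}
\big|\E[\tau_{t+1}\mid\mathcal F_t,z_t]-(\bH^nq_{\omega_t})(z_t)\big|&\le b_t\,(1+\norm{\omega_t}_2),\\
\E[\tau_{t+1}^2\mid\mathcal F_t,z_t]&\le v_t\,(1+\norm{\omega_t}_2)^2 .
\end{align*}
The learning rates are deterministic and positive, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2v_t<\infty$.
\end{assumption}

The target of \cite{csm} satisfies these bounds with $b_t=0$ and constant $v_t$ whenever it is unbiased, as it is in deterministic MDPs.

\begin{theorem}\label{thm:main}
Let $n\in\{1,2,\dots,\infty\}$ and let Assumptions \ref{a:cov}--\ref{a:target} hold. With probability 1, if $\gamma^n\kappa<1$ then
\[
\lim_{t\to\infty}\norm{\omega_t-\tilde\omega^n}_2=0 .
\]
\end{theorem}

We outline the argument. The limit $\tilde\omega^n$ may depend on the future, so the distance to it cannot serve as a Lyapunov function. We use the squared distances to countably many fixed balls instead, and evaluate them $m$ steps ahead to decouple the data from the parameters. On each run, \eqref{eq:mono} gives an eventually negative drift for arbitrarily small balls around $\tilde\omega^n$.

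The next result shows that $\kappa$ cannot be replaced by a smaller constant. With one action, this is so for every function space and every distribution of full support.

\begin{theorem}\label{thm:sharp}
Let $\mathcal X$ be finite and $K=1$. Let $\mu$ have full support, and let $\mathcal H$ be any linear function space with $\gamma^n\kappa>1$. Let $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. There are a deterministic MDP on $\mathcal X$ with zero rewards and a basis $\phi$ of $\mathcal H$ with the following property. With i.i.d.\ data from $\mu$ and exact targets, the sequence $\omega_t$ is unbounded with probability 1, for Lebesgue-almost every $\omega_0$.
\end{theorem}

Copying the action gives such examples for every $K$. By Lemma~\ref{lem:kappa}, the best possible condition in terms of $\mmin$ alone is thus $\gamma^n(1+\mmin^{-1/2})<2$, apart from the case of equality.

\subsection{A multilevel target}
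In a stochastic MDP, $\bH^nq$ alternates $n$ expectations with $n$ maxima. We estimate each maximum by a knockout tournament and each expectation by multilevel Monte Carlo. Fix $\delta\in(0,1]$ and put
\[
p=2+\delta,\qquad A=2^{28}\delta^{-2},\qquad B_n=2^{12}\delta^{-2}\sum_{j=0}^{n-1}(AK\gamma^p)^j .
\]

\begin{proposition}\label{prop:est}
Let $n<\infty$, let $q$ be a known function and let $S\ge\max\{\norm q_\infty,1/(1-\gamma)\}$. For every $z$ and $\eps>0$, one can estimate $(\bH^nq)(z)$ with root mean square error at most $S\eps$ using at most $B_n\eps^{-p}$ simulator calls.
\end{proposition}

What matters below is that the overhead $A$ of each level of lookahead depends on none of $n$, $\eps$, $\gamma$, $K$ and $\mathcal X$.

The \emph{multilevel target} with depth $n$ and resolution $L\ge1$ is defined as follows. Let $S_t=1/(1-\gamma)+\pmax\norm{\omega_t}_2$. Let $Q_0=0$, and for $l\ge1$ let $Q_l$ denote the estimate of $(\bH^nq_{\omega_t})(z_t)$ with error $S_t2^{-l}$. Draw at most one level, choosing $l\in\{1,\dots,L\}$ with probability $\pi_l=2^{-pl}/(2LB_n)$, and set
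\[
\tau_{t+1}=\begin{cases}(Q_l-Q_{l-1})/\pi_l&\text{if level $l$ is drawn},\\0&\text{if no level is drawn.}\end{cases}
\]

\begin{lemma}\label{lem:target}
Given $\mathcal F_t$ and $z_t$, the multilevel target uses at most one simulator call in expectation. Its bias for $(\bH^nq_{\omega_t})(z_t)$ is at most $S_t2^{-L}$. Its second moment is at most $18S_t^2V(n,L)$, where $V(n,L)=B_nL^22^{\delta L}$.
\end{lemma}

Depth now costs variance rather than simulator calls per update. Decreasing learning rates can absorb a slowly growing variance, so the depth itself can grow.

\begin{corollary}\label{cor:exact}
Let Assumptions \ref{a:cov} and \ref{a:data} hold, and let $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. There is a sequence $L_t\to\infty$, depending only on $(\alpha_t)$, $\gamma$, $K$ and $\delta$, such that multilevel targets of resolution $L_t$ give the following with probability 1.
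\begin{enumerate}
\item[(a)] With a fixed depth $n$, if $\gamma^n\kappa<1$ then $\omega_t\to\tilde\omega^n$.
\item[(b)] With depth $L_t$ at time $t$, $\omega_t\to\omega^*$, with no condition on $\kappa$.
\end{enumerate}
\end{corollary}

\subsection{Sample complexity}
We now take i.i.d.\ data from a fixed $\mu$, and $\omega_0=0$. By Lemma~\ref{lem:target}, $T$ updates use at most $T$ simulator calls in expectation. Define
\[
c_0=\frac{\log K}{\log(1/\gamma)},\qquad c=\frac{\log(AK)}{\log(1/\gamma)} .
\]

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{a:cov} hold and let $0<\eps\le1/2$. With multilevel targets of a suitable resolution and a suitable constant learning rate, the following hold.
\begin{enumerate}
\item[(a)] If $n<\infty$ and $\gamma^n\kappa<1$, then $\E\norm{q_{\omega_T}-q_{\tilde\omega^n}}^2\le\eps^2$ for some
\[
T\le C\,B_n\,\eps^{-p}\log^3(1/\eps).
\]
Here $C$ depends only on $\gamma$, $\pmax$ and a lower bound on $\rho$.
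\item[(b)] If $\norm{q^*-q_{\omega^*}}_\infty\le\xi$ and $\eps\le\xi$, a suitable depth gives $\E\norm{q_{\omega_T}-q_{\omega^*}}^2\le\eps^2$ for some
\[
T=\tilde O\Big(\max\big\{\eps^{-p},\ \xi^{-p}(\xi/\eps)^{c}\big\}\Big).
\]
The notation hides logarithms and a constant depending only on $\gamma,K,\delta,\pmax,\lambda$.
\end{enumerate}
\end{theorem}

At a fixed depth, the choice $\delta=1/\log_2(1/\eps)$ in (a) gives $T=O(\eps^{-2}\log^{2n+3}(1/\eps))$. Part (b) quantifies the benefit of bootstrapping: the exponent $c$ applies only to the ratio between the approximation error and the desired accuracy. Every algorithm faces a bound of the same form.

\begin{theorem}\label{thm:lower}
Let $K\ge2$ and $0<8\eps\le\xi\le1/2$. Consider the finite MDPs with $K$ actions and discount $\gamma$, with $\phi\equiv1$ and $\mu$ a point mass, such that $\norm{q^*-q_{\omega^*}}_\infty\le\xi$. Suppose that a simulator-based algorithm returns $\hat\omega$ with $\E\norm{q_{\hat\omega}-q_{\omega^*}}^2\le\eps^2$ on all of them. Then, on one of them, its expected number of calls is at least
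\[
\max\Big\{\frac1{64}\,\eps^{-2},\ \frac{1}{8^{c_0}K}\,\xi^{-2}(\xi/\eps)^{c_0}\Big\}.
\]
\end{theorem}

For fixed $\xi$, the two exponents of $1/\eps$ are $\max\{p,c\}$ and $\max\{2,c_0\}$. Since $c/c_0=1+\log A/\log K$, the choice $\delta=1$ makes their ratio at most $29$ for all $K\ge2$ and all $\gamma$. The choice $\delta=1/\log_2K$ makes it $1+O(\log\log K/\log K)$ as $K\to\infty$, uniformly in $\gamma$.

\section{Examples}\label{sec:ex}
\paragraph{$\omega\to2\omega$}
In this counter-example \cite{tvr}, two states with features $1$ and $2$ both lead to the second state. Take uniform $\mu$ and $\gamma=0.9$, as in \cite{csm}. Condition \eqref{eq:old} requires $n\ge12$, and the condition of \cite{ckm} requires $n\ge4$. Here $\kappa=6/5$, so $\gamma\kappa=1.08$ and $\gamma^2\kappa=0.972$. Depth $1$ is unstable, and every depth $n\ge2$ converges.

\paragraph{Two coins}
Take one state, two actions, $\phi\equiv1$ and independent rewards uniform on $\{-1,1\}$. Then $q^*=0$ and $\tilde\omega^n=0$. The target of \cite{csm} maximizes the \emph{sampled} return over action sequences, so its mean is $\gamma^n\omega+\beta_n$ for a constant $\beta_n$. For $n\ge2$, choosing just the first action in hindsight shows that $\beta_n\ge\gamma/2$. This target is unbiased for a different MDP, with constant reward $(1-\gamma)\beta_n/(1-\gamma^n)$. As $\kappa=1$, Theorem~\ref{thm:main} shows that the iterates converge to $\beta_n/(1-\gamma^n)\ge\gamma/2$. Hence the theorem of \cite{csm} needs a hypothesis on the bias of its target, and more depth does not remove the error. With the multilevel target the limit is $0$.

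\section{Related work}
\subsection{Convergence results}
\paragraph{Multi-step methods}
The operator $\bH^n$ and the update \eqref{eq:update} are taken from \cite{csm}. For evaluating a fixed policy in a finite MDP, Chen, Khodadadian and Maguluri \cite{ckm} prove convergence and finite-sample bounds for $n$-step TD-learning with Markovian data when $\gamma^n<\sqrt{\mmin}$. Lim and Lee \cite{limlee} give two stability conditions, which imply $\gamma^n\le\lambda/\pmax^2$ and $\gamma^n\le\sqrt{\mmin}$, respectively. Both right-hand sides are at most $1/\kappa$, by Lemma~\ref{lem:kappa}. They also show that projected value iteration contracts when $\gamma^n\norm{\proj}_\infty<1$. That condition does not ensure stability of \eqref{eq:update}, since Theorem~\ref{thm:sharp} applies even when $\proj$ is the identity.

\paragraph{One-step methods}
Melo, Meyn and Ribeiro \cite{mmr} obtain a negative drift like \eqref{eq:mono} by restricting the behavior policy. Lee and Lim \cite{leelim} certify stability in a given MDP through a joint spectral radius. Meyn \cite{meyn} proves boundedness under a suitable adaptive policy, and Mehta and Meyn \cite{mehta} show that several solutions can exist even when $q^*\in\mathcal H$. Target networks with truncation give guarantees up to a function approximation error \cite{ccm}. These methods need no simulator, but they do not guarantee convergence to $\proj q^*$ for general features.

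\paragraph{Proof techniques}
Evaluating a Lyapunov function some steps ahead is a form of the perturbed Lyapunov method \cite{ky}. The change of basis in Theorem~\ref{thm:sharp} is related to classical work on matrices that stay stable under all positive definite scalings \cite{os}.

\subsection{Lookahead, planning and multilevel estimation}
\paragraph{Planning}
Sparse sampling \cite{kmn} estimates $q^*(z)$ at a cost independent of $\mathcal X$ but superpolynomial in $1/\eps$. Bubeck and Munos \cite{bm} obtain the exponent $\max\{2,c_0\}$ for open-loop planning. Theorem~\ref{thm:lower} adapts the hidden-leaf lower bounds of these two papers.

For general MDPs, Beck, Jentzen, Kleinberg and Kruse \cite{bjkk} obtain polynomial cost by a multilevel recursion. Their Theorem~1.1 uses a branching factor of at least $4K^2/(1-\gamma)^2$ per level of depth, and hence an exponent of at least
\[
2c_0+\frac{2\log(2/(1-\gamma))}{\log(1/\gamma)} .
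\]
The ratio of this exponent to $c_0$ exceeds $2$, and it is unbounded as $\gamma\to1$. Our ratio $c/c_0$ is independent of $\gamma$ and tends to $1$ as $K\to\infty$. For entropy-regularized MDPs, see \cite{mrz}.

\paragraph{Multilevel estimation}
The components of our target are known. They are multilevel Monte Carlo \cite{giles}, its randomized form \cite{rg}, and elimination with geometrically shrinking tolerances \cite{emm,fops}. Randomized multilevel targets appear in robust $Q$-learning \cite{wsbz}. Syed and Wang \cite{sw} estimate nested expectations of fixed depth at cost $\eps^{-2-\delta}$. Sun, Wang and Blanchet \cite{swb} do so by a recursion indexed by accuracy, which is the closest precedent for our expectation step. Both treat the depth as a constant, whereas Theorem~\ref{thm:upper}(b) needs the explicit dependence on $n$, $K$ and $\gamma$ in Proposition~\ref{prop:est}.

\section{Conclusion}
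The constant $\kappa$ gives a sharp depth threshold for multi $Q$-learning, and convergence beyond that depth requires neither finitely many states nor independent data. With multilevel targets, the algorithm reaches the projection of $q^*$ in stochastic environments at polynomial cost.

\subsection{Limitations}
The multilevel target needs a simulator. Its constants are large and have not been optimized, and the constant in Theorem~\ref{thm:upper}(b) contains the factor $(4\kappa)^{(c-p)^+}$. Our exponent improves on that of \cite{bjkk} only when $K$ or $1/(1-\gamma)$ is large. Theorem~\ref{thm:sharp} concerns the worst MDP and basis, so a particular instance may need less depth. We assume that the data distribution converges, and do not prove this for any particular exploration rule.

\subsection{Future work}
For fixed $K$ and $\gamma$, the exact exponent between Theorems \ref{thm:upper} and \ref{thm:lower} is left open. So is the exact threshold for a given space of action-dependent features.

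\begin{thebibliography}{99}\small
\bibitem{baird} L. Baird. Residual algorithms: reinforcement learning with function approximation. ICML, 1995.
\bibitem{bjkk} C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.
\bibitem{bm} S. Bubeck, R. Munos. Open loop optimistic planning. COLT, 2010.
\bibitem{csm} D. S. Carvalho, P. A. Santos, F. S. Melo. Multi-Bellman operator for convergence of $Q$-learning with linear function approximation. arXiv:2309.16819, 2023. Journal version: TMLR, 2025.
\bibitem{ccm} Z. Chen, J.-P. Clarke, S. T. Maguluri. Target network and truncation overcome the deadly triad in $Q$-learning. SIAM J. Math. Data Sci., 2023.
\bibitem{ckm} Z. Chen, S. Khodadadian, S. T. Maguluri. Finite-sample analysis of off-policy natural actor-critic with linear function approximation. arXiv:2105.12540.
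\bibitem{emm} E. Even-Dar, S. Mannor, Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. COLT, 2002.
\bibitem{fops} M. Falahatgar, A. Orlitsky, V. Pichapati, A. T. Suresh. Maximum selection and ranking under noisy comparisons. ICML, 2017.
\bibitem{giles} M. B. Giles. Multilevel Monte Carlo path simulation. Oper. Res., 2008.
\bibitem{kmn} M. Kearns, Y. Mansour, A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Mach. Learn., 2002.
\bibitem{ky} H. J. Kushner, G. G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2003.
\bibitem{leelim} D. Lee, H.-D. Lim. A switching system theory of Q-learning with linear function approximation. arXiv:2605.11021.
\bibitem{limlee} H.-D. Lim, D. Lee. Analysis of off-policy $n$-step TD-learning with linear function approximation. arXiv:2502.08941.
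\bibitem{mehta} P. Mehta, S. Meyn. Optimistic training and convergence of Q-learning. arXiv:2602.06146.
\bibitem{mmr} F. S. Melo, S. P. Meyn, M. I. Ribeiro. An analysis of reinforcement learning with function approximation. ICML, 2008.
\bibitem{mrz} M. Meunier, C. Reisinger, Y. Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224.
\bibitem{meyn} S. Meyn. The projected Bellman equation in reinforcement learning. IEEE Trans. Automat. Control, 2024.
\bibitem{os} A. Ostrowski, H. Schneider. Some theorems on the inertia of general matrices. J. Math. Anal. Appl., 1962.
\bibitem{rg} C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res., 2015.
\bibitem{rs} H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 1971.
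\bibitem{swb} Y. Sun, G. Wang, J. Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120.
\bibitem{sw} Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML, 2023.
\bibitem{tvr} J. N. Tsitsiklis, B. Van Roy. Feature-based methods for large scale dynamic programming. Mach. Learn., 1996.
\bibitem{wsbz} S. Wang, N. Si, J. Blanchet, Z. Zhou. A finite sample complexity bound for distributionally robust Q-learning. arXiv:2302.13203.
\end{thebibliography}

\appendix
\section{Appendix}
We first state the convergence result on which we rely. We then prove the results of Sections \ref{sec:op} and \ref{sec:mql} in order. We write $|\cdot|$ for the Euclidean norm and $\E_t$ for $\E[\,\cdot\mid\mathcal F_t]$.

\subsection{Background}
\begin{rs}
Let $U_t,a_t,e_t,w_t$ be finite, nonnegative and adapted to $(\mathcal F_t)$, with
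\[
\E_tU_{t+1}\le(1+a_t)U_t+e_t-w_t .
\]
Almost surely on the event $\{\sum_ta_t<\infty,\ \sum_te_t<\infty\}$, the sequence $U_t$ has a finite limit and $\sum_tw_t<\infty$.
\end{rs}

\subsection{Multi-Bellman operator}
\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
The inequalities $(f^\pm)^2\le\norm{f^\pm}_\infty f^\pm$ give $\kappa\ge1$. The numerator in \eqref{eq:kappa} is at most $\norm f_\infty\norm f$. For $f=q_\omega$ we have $\norm f^2=\omega^T\Sigma\omega$, so Cauchy--Schwarz gives $|f(z)|\le(\phi(z)^T\Sigma^{-1}\phi(z))^{1/2}\norm f$. This proves the first chain of inequalities.

Now let $\bar\kappa=(1+\mmin^{-1/2})/2$, so that $4\mmin\bar\kappa(\bar\kappa-1)=1-\mmin$. Let $h\ge0$ have maximum $1$. The function $h-\bar\kappa h^2$ is at most $1/(4\bar\kappa)$ everywhere, and it equals $1-\bar\kappa$ at a point of mass at least $\mmin$. Therefore
\[
\E_\mu[h-\bar\kappa h^2]\le\mmin(1-\bar\kappa)+\frac{1-\mmin}{4\bar\kappa}=0 .
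\]
By scaling, $\norm{f^\pm}_\infty\E_\mu[f^\pm]\le\bar\kappa\,\E_\mu[(f^\pm)^2]$ for every $f$. Adding the two inequalities gives $\kappa\le\bar\kappa$. Equality holds for $\mu=(\mmin,1-\mmin)$ and the single feature $h=(1,1/(2\bar\kappa))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
Let $f=q_\omega-q_\theta$. By \eqref{eq:onesided}, pointwise,
\[
f\cdot(\bH^nq_\omega-\bH^nq_\theta)\le\gamma^n\big(f^+\norm{f^+}_\infty+f^-\norm{f^-}_\infty\big).
\]
Taking expectations,
\[
\langle\omega-\theta,g(\omega)-g(\theta)\rangle=\E_\mu\big[f\,(\bH^nq_\omega-\bH^nq_\theta)\big]-\norm f^2\le(\gamma^n\kappa-1)\norm f^2 .
\]
Since $\norm f^2\ge\lambda|\omega-\theta|^2$, we obtain \eqref{eq:mono}.

By \eqref{eq:onesided}, $g$ is $2\pmax^2$-Lipschitz. The squared Lipschitz constant of $\omega\mapsto\omega+\eta g(\omega)$ is thus at most $1-2\eta\rho+4\eta^2\pmax^4$, which is below $1$ for small $\eta>0$. Banach's theorem gives a unique fixed point, that is, a unique zero of $g$.
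\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:qual}]
Let $f=q_{\tilde\omega^n}-q_{\omega^*}$. Since $\E_\mu[\phi\,q_{\omega^*}]=\E_\mu[\phi\,q^*]$ and $q^*=\bH^nq^*$, we have $g(\omega^*)=\E_\mu[\phi\,(\bH^nq_{\omega^*}-\bH^nq^*)]$. Using $g(\tilde\omega^n)=0$, \eqref{eq:mono} and \eqref{eq:onesided},
\[
(1-\gamma^n\kappa)\norm f^2\le\langle\tilde\omega^n-\omega^*,g(\omega^*)\rangle\le\norm f\,\gamma^n\norm{q^*-q_{\omega^*}}_\infty .\qedhere
\]
\end{proof}

\subsection{Multi $Q$-learning}
We use the notation
\[
\Delta_t=\phi(z_t)\big(\tau_{t+1}-q_{\omega_t}(z_t)\big),\qquad G(\omega,z)=\phi(z)(\bH^nq_\omega-q_\omega)(z),\qquad R_t=1+|\omega_t| .
\]
Uniformly in $z$, the map $G(\cdot,z)$ is Lipschitz and $G(0,z)$ is bounded, with constants that depend only on $\gamma$ and $\pmax$.

\subsubsection{Convergence}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: a Lyapunov function for a fixed ball.} Fix an integer $m\ge0$, a point $\theta\in\mathbb Q^k$ and rationals $\eta,\beta>0$. In Steps 1 and 2, $C$ denotes deterministic constants that may depend on these choices but not on $t$. Let
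\[
D(\omega)=(|\omega-\theta|-\eta)^+,\qquad W=D^2 .
\]
The function $D$ is the distance to a ball. Hence it is $1$-Lipschitz and $\nabla W$ is $2$-Lipschitz. The gradient vanishes on the ball and equals $2D(\omega)(\omega-\theta)/|\omega-\theta|$ outside it.

Write $s=t+m$ and $d_t=\sum_{j=t}^{s}\alpha_j\sqrt{v_j}$. Then $\alpha_s\le\alpha_s\sqrt{v_s}\le d_t$, and $\sum_td_t^2<\infty$ by Cauchy--Schwarz. Assumption~\ref{a:target} gives $\E_j|\Delta_j|^2\le Cv_jR_j^2$. So, for $j\ge t$, Minkowski's inequality gives
\[
(\E_tR_{j+1}^2)^{1/2}\le(1+C\alpha_j\sqrt{v_j})(\E_tR_j^2)^{1/2}.
\]
Iterating at most $m$ times and summing the increments of $\omega_j$,
\begin{equation}\label{eq:lag}
\E_tR_s^2\le CR_t^2,\qquad\big(\E_t|\omega_s-\omega_t|^2\big)^{1/2}\le Cd_tR_t .
\end{equation}

Define
\[
\Psi_s(\omega,z)=\langle\nabla W(\omega),G(\omega,z)\rangle+\pmax b_s|\nabla W(\omega)|(1+|\omega|).
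\]
Assumption~\ref{a:target} gives $\E[\langle\nabla W(\omega_s),\Delta_s\rangle\mid\mathcal F_s,z_s]\le\Psi_s(\omega_s,z_s)$. Each term of $\Psi_s$ is a product of two Lipschitz functions of $\omega$, and $(b_s)$ is bounded. Thus
\begin{equation}\label{eq:psi}
|\Psi_s(\omega,z)-\Psi_s(\omega',z)|\le C(1+|\omega|+|\omega'|)\,|\omega-\omega'| .
\end{equation}
Consider the $\mathcal F_t$-measurable variables
\[
U_t=\E_tW(\omega_{t+m}),\qquad\psi_t=\int\Psi_{t+m}(\omega_t,z)\,\mu_{t,m}(dz).
\]
The smoothness of $W$, followed by \eqref{eq:psi}, Cauchy--Schwarz and \eqref{eq:lag}, gives
\begin{equation}\label{eq:drift}
\begin{aligned}
\E_tU_{t+1}-U_t&=\E_t[W(\omega_{s+1})-W(\omega_s)]\\
&\le\alpha_s\E_t\Psi_s(\omega_s,z_s)+\alpha_s^2\E_t|\Delta_s|^2
\le\alpha_s\psi_t+Cd_t^2R_t^2 .
\end{aligned}
\end{equation}

\emph{Step 2: negative drift implies convergence to the ball.} By \eqref{eq:lag} and Minkowski's inequality,
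\begin{equation}\label{eq:UD}
\big|\sqrt{U_t}-D(\omega_t)\big|\le Cd_tR_t .
\end{equation}
Also $R_t\le C+D(\omega_t)$ and $d_t\to0$. Hence $R_t^2\le C(1+U_t)$ after a deterministic time. From then on, \eqref{eq:drift} implies
\[
\E_tU_{t+1}\le(1+Cd_t^2)U_t+\Big[Cd_t^2+\alpha_s\big(\psi_t+\beta W(\omega_t)\big)^+\Big]-\beta\alpha_sW(\omega_t).
\]
Let $E(m,\theta,\eta,\beta)$ be the event that $\psi_t\le-\beta W(\omega_t)$ for all large $t$. On this event the bracket is summable. By the Robbins--Siegmund theorem, almost surely on this event, $U_t$ converges and $\sum_t\alpha_{t+m}W(\omega_t)<\infty$. Then $R_t$ is bounded, so $D(\omega_t)$ converges by \eqref{eq:UD}. Its limit is zero because $\sum_t\alpha_t=\infty$. We have shown that
\begin{equation}\label{eq:ball}
\limsup_t|\omega_t-\theta|\le\eta\quad\text{almost surely on }E(m,\theta,\eta,\beta).
\end{equation}

\emph{Step 3: choosing the ball.} There are countably many quadruples $(m,\theta,\eta,\beta)$. Fix an outcome outside all the null sets in \eqref{eq:ball}, for which Assumptions \ref{a:cov} and \ref{a:data} hold and $\gamma^n\kappa<1$. Let $g$, $\rho$ and $\tilde\omega^n$ be those of the realized $\mu$.

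Take any rational $\eta>0$ and a rational $\beta\in(0,\rho]$. By continuity of $g$, there is $\theta\in\mathbb Q^k$ with $|\theta-\tilde\omega^n|\le\eta$ and $|g(\theta)|\le\rho\eta/4$. Put $y_t=|\omega_t-\theta|$. If $y_t\le\eta$, then $\psi_t=W(\omega_t)=0$. If $y_t>\eta$, we replace $\mu_{t,m}$ by $\mu$ and apply \eqref{eq:mono} to get
\[
\psi_t\le2D(\omega_t)\Big(-\rho y_t+|g(\theta)|+C_0\big(\norm{\mu_{t,m}-\mu}_{\mathrm{TV}}+b_{t+m}\big)R_t\Big),
\]
where $C_0$ depends only on $\gamma$ and $\pmax$. In this case we also have $|g(\theta)|\le\rho y_t/4$ and $R_t\le\big(1+(1+|\theta|)/\eta\big)y_t$.

By Assumption~\ref{a:data} and $b_t\to0$, we can choose $m$ so that the last term in the large parentheses is at most $\rho y_t/4$ for all large $t$ with $y_t>\eta$. For such $t$,
\[
\psi_t\le-\rho y_tD(\omega_t)\le-\beta W(\omega_t).
\]
The outcome therefore lies in $E(m,\theta,\eta,\beta)$, and \eqref{eq:ball} gives $\limsup_t|\omega_t-\tilde\omega^n|\le2\eta$. Since $\eta$ is arbitrary, the theorem follows.
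\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Choose $f\in\mathcal H$ whose ratio in \eqref{eq:kappa} exceeds $\gamma^{-n}$. Let $x^+$ maximize $f$ and let $x^-$ minimize it. Define the successor $\bar x$ of a state $x$ to be $x^+$ if $f(x)>0$, $x^-$ if $f(x)<0$, and $x$ itself otherwise. Every successor is absorbing. With zero rewards we therefore have $(\bH^nq)(x)=\gamma^nq(\bar x)$.

Let $J(h)=\E_\mu[h(x)(\gamma^nh(\bar x)-h(x))]$. The choice of $f$ says exactly that $J(f)>0$. Extend $f$ to a basis $f,f_2,\dots,f_k$ of $\mathcal H$. For $\sigma,\eta>0$, set
\[
\phi=\sigma\,(f,\eta f_2,\dots,\eta f_k)^T,\qquad u(x)=\phi(x)^T\big(\gamma^n\phi(\bar x)-\phi(x)\big).
\]
Then $\E_\mu u=\sigma^2\big(J(f)+\eta^2\sum_{i\ge2}J(f_i)\big)$. Choose $\eta$ so that this is positive, and then $\sigma$ so that $\alpha_t\norm u_\infty\le1/2$ for all $t$.

The update is
\[
\omega_{t+1}=\Big(I+\alpha_t\phi(x_t)\big(\gamma^n\phi(\bar x_t)-\phi(x_t)\big)^T\Big)\omega_t .
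\]
The matrix is a rank-one perturbation of the identity, with determinant $1+\alpha_tu(x_t)$. Write $\omega_t=P_t\omega_0$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
\[
\log\det P_t\ge(\E_\mu u)\sum_{j<t}\alpha_j+\sum_{j<t}\alpha_j\big(u(x_j)-\E_\mu u\big)-\norm u_\infty^2\sum_{j<t}\alpha_j^2 .
\]
The middle sum is a martingale bounded in $L^2$, so it converges almost surely. Hence $\det P_t\to\infty$, and $(P_t)$ is unbounded almost surely. On such an outcome, the $\omega_0$ for which $(P_t\omega_0)$ is bounded form a proper subspace, which has Lebesgue measure zero. Fubini's theorem completes the proof.
\end{proof}

\subsubsection{The multilevel target}
\begin{proof}[Proof of Proposition~\ref{prop:est}]
After dividing $q$ and the rewards by $S$, we may assume that $\norm q_\infty\le1$ and $|r|\le1-\gamma$. Then $\norm{\bH^jq}_\infty\le1$ for all $j$. Say that a function \emph{has cost $B$} if, for every input and every $\eps>0$, its value can be estimated with $L^2$ error at most $\eps$ using at most $B\eps^{-p}$ simulator calls. The function $q$ has cost $B_0=0$. We assume that $h=\bH^jq$ has cost $B_j$, and show that $\bH h$ has cost $B_{j+1}$. Every estimate below uses fresh randomness.

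\emph{The maximum.} Fix a state $x$. We run rounds $i=0,\dots,I$, where $I=\lceil\log_2K\rceil$, starting with all actions. In round $i$, we estimate $h(x,a)$ for each remaining action with error
\[
\eps_i=\frac{\eps}{12}\Big(\frac56\Big)^i .
\]
If $i<I$, we pair the remaining actions in a fixed order. We keep the action with the larger estimate in each pair, and any unpaired action. In round $I$ one action remains, and we return its estimate.

Let $w_i$ be the largest true value among the actions in round $i$, so that $w_0=\max_ah(x,a)$. Condition on the earlier rounds and fix an action attaining $w_i$. If it survives, then $w_{i+1}=w_i$. Otherwise, $w_i-w_{i+1}$ is at most the sum of the absolute estimation errors of that action and its opponent. So $w_i-w_{i+1}$ has $L^2$ norm at most $2\eps_i$. Including the final estimate, the output has error at most $\sum_i2\eps_i\le\eps$.

Round $i$ has $\lceil K2^{-i}\rceil\le2K2^{-i}$ actions. Since $p\le3$, the number of calls is at most
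\[
\sum_{i\ge0}2K2^{-i}B_j\eps_i^{-p}\le2\cdot12^3KB_j\eps^{-p}\sum_{i\ge0}\Big(\frac{108}{125}\Big)^i\le2^{15}KB_j\eps^{-p}.
\]
Running the tournament with error $\eps/\gamma$ shows that $u(r,x')=r+\gamma\max_ah(x',a)$ has cost $B'=2^{15}K\gamma^pB_j$.

\emph{The expectation.} We have $|u|\le1$ and $(\bH h)(z)=\E[u(r,x')\mid z]$. If $\eps\ge1$, we return $0$. Otherwise, let $L=\lceil\log_2(2/\eps)\rceil$, so that $2/\eps\le2^L\le4/\eps$. Let $\vartheta=2^{-\delta/2}$. By concavity in $\delta$, we have $1-\vartheta\ge\delta/4$.

To generate a variable $Y_l$, call the simulator once at $z$. At the resulting $(r,x')$, compute estimates $\hat u_l$ and $\hat u_{l-1}$ of $u$ with errors $2^{-l}$ and $2^{-(l-1)}$, taking $\hat u_0=0$. Set $Y_l=\hat u_l-\hat u_{l-1}$. Then $\E Y_l^2\le9\cdot4^{-l}$, and $Y_l$ uses at most $(1+2B')2^{pl}$ calls. For each $l=1,\dots,L$, average
\[
M_l=\Big\lceil\frac3{1-\vartheta}\Big(\frac4\vartheta\Big)^{L-l}\Big\rceil\le\frac4{1-\vartheta}\Big(\frac4\vartheta\Big)^{L-l}
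\]
independent copies of $Y_l$, and return the sum of the $L$ averages.

The means telescope to $\E\hat u_L$, so the bias is at most $2^{-L}$. The variance is at most
\[
\sum_{l=1}^L\frac{9\cdot4^{-l}}{M_l}\le3\cdot4^{-L}(1-\vartheta)\sum_{l=1}^L\vartheta^{L-l}\le3\cdot4^{-L}.
\]
The mean square error is thus at most $4\cdot4^{-L}\le\eps^2$. Since $(4/\vartheta)2^{-p}=\vartheta$, the number of calls is at most
\[
\frac{4(1+2B')}{1-\vartheta}\,2^{pL}\sum_{l=1}^L\vartheta^{L-l}\le\frac{4\cdot4^3}{(1-\vartheta)^2}(1+2B')\,\eps^{-p}\le2^{12}\delta^{-2}(1+2B')\,\eps^{-p}.
\]
Finally, $2^{12}\delta^{-2}(1+2B')=2^{12}\delta^{-2}+AK\gamma^pB_j=B_{j+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:target}]
Condition on $\mathcal F_t$ and $z_t$. The $\pi_l$ sum to less than $1$, so the target is well defined. The expected number of calls is at most $\sum_l\pi_l\cdot2B_n2^{pl}=1$. The mean is $\sum_l\E[Q_l-Q_{l-1}]=\E Q_L$, which gives the bias bound. The estimate $Q_0=0$ has error at most $S_t$, so $\E(Q_l-Q_{l-1})^2\le9S_t^24^{-l}$ for every $l\ge1$. Therefore
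\[
\E\tau_{t+1}^2\le\sum_{l=1}^L\frac{9S_t^24^{-l}}{\pi_l}=18S_t^2LB_n\sum_{l=1}^L2^{\delta l}\le18S_t^2V(n,L).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Choose $t_1<t_2<\cdots$ with $\sum_{t\ge t_j}\alpha_t^2\le2^{-j}/V(j,j)$. Set $L_t=j$ for $t_j\le t<t_{j+1}$, and $L_t=1$ for $t<t_1$. Then $\sum_t\alpha_t^2V(L_t,L_t)<\infty$. For fixed $n$, we have $V(n,L_t)\le V(L_t,L_t)$ for all large $t$.

Since $S_t\le CR_t$, Lemma~\ref{lem:target} verifies Assumption~\ref{a:target} in case (a), with $b_t=C2^{-L_t}$. In case (b), \eqref{eq:onesided} gives $\norm{\bH^{L_t}q_{\omega_t}-q^*}_\infty\le2\gamma^{L_t}S_t$. So Assumption~\ref{a:target} holds for $n=\infty$, with $b_t=C(2^{-L_t}+\gamma^{L_t})$. Both claims follow from Theorem~\ref{thm:main}, because $\gamma^\infty\kappa=0$ and $\tilde\omega^\infty=\omega^*$.
\end{proof}

\subsubsection{Sample complexity}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
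(a) Inequality \eqref{eq:mono} remains true if $\rho$ is replaced by a positive lower bound, which we again call $\rho$. Constants below depend only on $\gamma$, $\pmax$ and $\rho$. By \eqref{eq:mono}, $|\tilde\omega^n|\le|g(0)|/\rho\le C$. With $y_t=|\omega_t-\tilde\omega^n|$, we thus have $R_t^2\le C(1+y_t^2)$.

Write $V=V(n,L)\ge1$. Expanding the square, and using \eqref{eq:mono}, Lemma~\ref{lem:target} and Young's inequality,
\begin{align*}
\E_ty_{t+1}^2&\le(1-2\alpha\rho)y_t^2+C\alpha2^{-L}y_tR_t+C\alpha^2VR_t^2\\
&\le\big(1-\tfrac32\alpha\rho\big)y_t^2+C_1\alpha\big(4^{-L}+\alpha V\big)(1+y_t^2),
\end{align*}
where we may take $C_1\ge\rho^2$. Let $\eps'=\eps/\max\{1,\pmax\}$. Choose the least $L\ge1$ with $C_14^{-L}\le\rho\eps'^2/4$, and set $\alpha=\rho\eps'^2/(4C_1V)$. Then $\alpha\rho\le1$ and
\[
\E y_{t+1}^2\le(1-\alpha\rho)\,\E y_t^2+\alpha\rho\,\eps'^2/2 .
\]
It follows that $\E y_T^2\le e^{-\alpha\rho T}|\tilde\omega^n|^2+\eps'^2/2$. This is at most $\eps'^2$ for some $T\le CV\eps^{-2}\log(1/\eps)$. Since $2^L\le C/\eps$ and $\delta\le1$, we have $V\le CB_n\eps^{-\delta}\log^2(1/\eps)$. The claim follows from $\norm{q_{\omega_T}-q_{\tilde\omega^n}}\le\pmax y_T$.

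(b) Let $n$ be the least integer with $\gamma^n\le\eps/(4\kappa\xi)$. Then $n\ge1$, $\gamma^n\kappa\le1/4$ and $\rho\ge3\lambda/4$. Proposition~\ref{prop:qual} gives $\norm{q_{\tilde\omega^n}-q_{\omega^*}}\le\eps/3$, so it is enough to apply (a) with accuracy $\eps/2$. We have $AK\gamma^p=\gamma^{-(c-p)}$ and $\gamma^{-(n-1)}<4\kappa\xi/\eps$. Hence
\[
B_n\le2^{12}\delta^{-2}\,n\,(4\kappa\xi/\eps)^{(c-p)^+}.
\]
Here $n$ is logarithmic in $\kappa\xi/\eps$, and $\kappa\le\pmax/\sqrt\lambda$. To conclude, observe that $\eps^{-p}(\xi/\eps)^{(c-p)^+}=\max\{\eps^{-p},\xi^{-p}(\xi/\eps)^c\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d\ge0$ be an integer and let $0<h\le\xi$ satisfy $\gamma^dh\ge8\eps$. Let $\mu$ be the point mass at a pair $z_0$. From $z_0$, the transitions form a deterministic tree with $K^j$ state-action pairs at time $j$, for $j=0,\dots,d$. We call the $K^d$ pairs at time $d$ \emph{leaves}. The leaves, and the other actions at the initial state, lead to an absorbing state. Rewards lie in $\{-1,1\}$ at the leaves and are zero elsewhere.

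In the MDP $\mathcal M_0$, every leaf has mean reward $0$. In $\mathcal M_w$, the leaf $w$ has mean reward $h$ and the others have mean $0$. In all these MDPs, $0\le q^*\le h$ and $\omega^*=q^*(z_0)$, so $\norm{q^*-q_{\omega^*}}_\infty\le\xi$. Moreover, $\omega^*=0$ in $\mathcal M_0$ and $\omega^*=\gamma^dh$ in $\mathcal M_w$.

By Markov's inequality, the event $\{\hat\omega>\gamma^dh/2\}$ has probability at most $1/16$ in $\mathcal M_0$ and at least $15/16$ in $\mathcal M_w$. Let $\mathbb P_0$ and $\mathbb P_w$ be the laws of the run, and let $N_w$ count the calls at $w$. We may assume that the expected number of calls in $\mathcal M_0$ is finite. Pinsker's inequality and the chain rule for relative entropy give
\[
1<2\Big(\frac78\Big)^2\le\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_w)=-\tfrac12\log(1-h^2)\,\E_{\mathbb P_0}[N_w]\le h^2\,\E_{\mathbb P_0}[N_w],
\]
where the last step uses $h\le1/2$. Summing over the leaves, the algorithm makes at least $K^d/h^2$ calls in expectation in $\mathcal M_0$.

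The choice $d=0$, $h=8\eps$ gives the first bound. The choice $h=\xi$, $d=\lfloor\log(\xi/(8\eps))/\log(1/\gamma)\rfloor$ gives the second, since then $K^d\ge K^{-1}(\xi/(8\eps))^{c_0}$.
\end{proof}

\end{document}
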